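# ON CONTRACTIBILITY OF THE OPERATOR $I-t\nabla f$ FOR NONCONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a function on a Hilbert space whose gradient is $L$-Lipschitz, and is strongly monotone only on pairs of points at distance at least $\delta$. We prove that for $0<t<2/L$ and $R>\delta+4\delta/(2-tL)$ the operator $I-t\nabla f$ contracts all pairs at distance at least $R$. This bound does not depend on the constant of monotonicity, and in dimension at least two it cannot be lowered by more than $\delta$. On a convex subset the same holds for pairs at distance at least $2R$ from the boundary, and $\delta\to0$ gives the theorem of Janković and Jovanović. The proof rests on a Baillon–Haddad inequality without convexity, valid at distances greater than $2\delta$.

AMS Subject Classification: 26 B 25, 47 H 09, 60 J 05

## 1. Introduction

Throughout, $H\ne\{0\}$ is a real Hilbert space, $C\subseteq H$ is convex, and $f$ is a real function differentiable at every point of $C$. The Lipschitz condition

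$$\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|,\quad x,y\in C,\tag{1}$$

whose least constant is denoted by $L_0$, implies the one-sided condition

$$\langle\nabla f(x)-\nabla f(y),x-y\rangle\le L\|x-y\|^2,\quad x,y\in C.\tag{2}$$

In place of convexity we assume that, for some $\delta\ge0$ and $0\le\mu<L$,

$$\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge\mu\|x-y\|^2,\quad x,y\in C,\ \|x-y\|\ge\delta.\tag{3}$$

For $\delta=0$ and $\mu>0$ this is strong convexity. For $\delta>0$ the function may have many local minima, and (3) is a standard hypothesis in the study of Langevin dynamics [6], [7].

We call a pair $x,y$ *$R$-admissible* if $\|x-y\|\ge R$ and the closed balls of radius $2R$ about $x$ and $y$ lie in $C$. The second requirement is void when $C=H$. Let $K_R(f)$ be the set of those $t>0$ for which there is $q<1$ such that

$$\|(x-t\nabla f(x))-(y-t\nabla f(y))\|\le q\|x-y\|\tag{4}$$

for all $R$-admissible pairs. Thus $K_0(f)$ is the set $K(f)$ of Janković and Jovanović [8].

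The following results are known.

**THEOREM A.** *If $\operatorname{int}C\neq\emptyset$, $f$ is convex and (1) holds, then*
$$\|\nabla f(x)-\nabla f(y)\|^2\le L\langle\nabla f(x)-\nabla f(y),x-y\rangle,\quad x,y\in C.$$

**THEOREM B.** *If $\operatorname{int}C\ne\emptyset$, $f$ is strongly convex and (1) holds, then $K_0(f)=(0,2/L_0)$.*

**THEOREM C.** *If (1) and (3) hold with $\mu>0$, then $(0,2\mu/L^2)\subseteq K_\delta(f)$.*

For $C=H$, Theorem A is due to Baillon and Haddad [1]; open convex sets are treated in [2], [10] and [11]. Theorem B is the main result of [8]. All these papers use convexity at every scale. Theorem C follows by expanding the square in (4), as in [8, Theorem 2]. Steps of this order, $\mu/L^2$, are the ones used under hypothesis (3) in [4], [7] and [9]. In [3], an inequality like that of Theorem A is imposed on distant points as an assumption.

We show that such an inequality follows from (2) and (3) for $R$-admissible pairs as soon as $R>2\delta$. Consequently every step $t<2/L$ belongs to $K_R(f)$ for an $R$ that does not depend on $\mu>0$. For $R<2\delta$ and $\dim H\ge2$, the order $\mu/L^2$ in Theorem C cannot be improved.

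The usual proof of Theorem A does not give this. Under (3) it leaves an additive error of order $L^2\delta^2$, so for $t=1/L$ it yields (4) only at distances of order $\delta\sqrt{L/\mu}$. We know of no earlier result that removes this error under (1) and (3) alone.

## 2. Properties of the sets $K_R(f)$

For a pair $x,y$ we write

$$w=y-x,\qquad \Delta=\nabla f(y)-\nabla f(x),\qquad m=\langle\Delta,w\rangle .$$

**LEMMA.** *Let (2) and (3) hold with $\mu=0$ and $\delta>0$. Suppose that $C$ contains every point within distance $\|w\|$ of the segment $[x,y]$. Let $e$ be a unit vector, $D=\langle\Delta,e\rangle$ and $\nu=\operatorname{dist}(w,\mathbb Re)/\delta$. Suppose $\nu>2$ and put $\sigma=1-2/\nu$. Then*

$$|D|\le\Big(1+\frac{\sqrt{1-\sigma^2}}{\sigma}\Big)\sqrt{Lm}.\tag{5}$$

*If $\nu\ge3.1$, then also*

$$\frac{(\nu-1)(\nu-3)}{\nu(\nu-2)}\,D^2\le Lm.\tag{6}$$

*Proof.* Dividing $f$ by $L$ and changing the sign of $e$ if necessary, we may take $L=1$ and $D\ge0$. We have $0\le m\le\|w\|^2$. Fix $h>0$ with $\sqrt m\le h\le\|w\|$. It suffices to prove (5) and (6) with $h^2$ in place of $m$.

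For $0\le s\le\nu$ and $|z|\le h$ define

$$F(s,z)=\tfrac12 f\big(x+\tfrac s\nu w+ze\big)+\tfrac12 f\big(y-\tfrac s\nu w-ze\big).$$

Then $F(s,z)=F(\nu-s,-z)$, and

$$G:=\nabla F(0,0)=-\nabla F(\nu,0)=-\tfrac12\,(m/\nu,\ D).$$

Since $\|\frac s\nu w+ze\|\ge|s|\delta$ for all real $s,z$, condition (3) gives

$$(\nabla F(P')-\nabla F(P))\cdot(P'-P)\ge0\tag{7}$$

whenever the first coordinates of $P$ and $P'$ differ by at least $1$. If, in addition, $P'$ lies on the segment $[P,P'']$, then applying (7) to $P$ and the points of $[P',P'']$ gives

$$F(P'')-F(P')\ge\nabla F(P)\cdot(P''-P').\tag{8}$$

By (2), the function $F_z(1,z)-z$ is nonincreasing. From now on let $P=(1,-a)$, where $0<b\le a\le h$ and $0<c\le h$. By the symmetry of $F$,

$$F(\nu-1,-c)-F(1,-b)=F(1,c)-F(1,-b)\le(b+c)\Big(F_z(P)+a+\frac{c-b}2\Big).\tag{9}$$

To prove (5), choose

$$a=\frac{h\sqrt{\nu-1}}\nu,\qquad b=\frac h\nu,\qquad c=(\nu-1)b.$$

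Then $b+c=h$, $c-b=\sigma h$ and $2a=h\sqrt{1-\sigma^2}$. Comparing $P$ with $(0,0)$ and with $(\nu,0)$ in (7), we get

$$F_s(P)-aF_z(P)\ge-\frac m{2\nu}+\frac{aD}2,\qquad(\nu-1)F_s(P)+aF_z(P)\le\frac{(\nu-1)m}{2\nu}+\frac{aD}2 .$$

Elimination of $F_s(P)$ gives

$$F_z(P)\le\frac{(\nu-1)m}{\nu^2a}-\frac{\sigma D}2\le a-\frac{\sigma D}2.$$

The points $(0,0)$, $(1,-b)$, $(\nu-1,-c)$ are collinear. By (8), the left side of (9) is at least $(\nu-2)\,G\cdot(1,-b)=\frac\sigma2(hD-m)$. Therefore

$$\frac\sigma2(hD-m)\le h\Big(2a-\frac{\sigma D}2+\frac{\sigma h}2\Big).$$

Since $m\le h^2$, we obtain $\sigma D\le\sigma h+2a$, which proves (5).

To prove (6), put $k=h\big/\big(2\sqrt{\nu^3(\nu-3)}\big)$ and choose

$$a=(4\nu-9)k,\qquad b=3(\nu-3)k,\qquad c=(2\nu-3)(\nu-3)k.$$

Clearly $b\le a$ and $c\le h$. Also $a\le h$, because $4\nu^3(\nu-3)-(4\nu-9)^2$ is positive at $\nu=3.1$ and has derivative $(4\nu^2-8)(4\nu-9)>0$.

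The points $(0,0)$, $(1,-b)$, $(2,-2b)$ are collinear. The points $P$, $(2,-2b)$, $(\nu-1,-c)$ lie on a line of slope $(9-2\nu)k$. Using (8) on both lines, we see that the left side of (9) is at least

$$G\cdot(1,-b)+\nabla F(P)\cdot(\nu-3,\ 2b-c).$$

Hence

$$G\cdot(1,-b)+\nabla F(P)\cdot(\nu-3,\ b-2c)\le(b+c)\Big(a+\frac{c-b}2\Big)=2\nu^2(\nu-2)(\nu-3)k^2=\frac{\sigma h^2}2 .$$

Now $(\nu-3,\,b-2c)=(\nu-3)P$. By (7), the inequality therefore remains true when $\nabla F(P)$ is replaced by $G$. Its left side then becomes $G\cdot(\nu-2,-2c)=cD-\sigma m/2$. Thus $cD\le\sigma h^2$, that is,

$$\frac{(2\nu-3)^2(\nu-3)}{4\nu(\nu-2)^2}\,D^2\le h^2 .$$

As $(2\nu-3)^2>4(\nu-1)(\nu-2)$, this proves (6). ∎

For $\lambda>2$ put

$$\beta(\lambda)=\max\left\{\Big(\frac{\lambda-2}{2\lambda-2}\Big)^2,\ \frac{\lambda-3}{\lambda-1}\right\}.$$

This function increases from $0$ to $1$.

**THEOREM 1.** *Let (2) and (3) hold with $\mu=0$ and $\delta>0$, and let $R>2\delta$. Then every $R$-admissible pair satisfies*

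$$\beta(R/\delta)\,\|\nabla f(x)-\nabla f(y)\|^2\le L\langle\nabla f(x)-\nabla f(y),x-y\rangle.\tag{10}$$

*Proof.* First let $x,y$ be any pair such that $\lambda=\|w\|/\delta>2$ and $C$ contains every point within distance $\|w\|$ of $[x,y]$. We show that $\beta(\lambda)\|\Delta\|^2\le Lm$. Assume $\Delta\neq0$ and put $\rho=Lm/\|\Delta\|^2$.

The component of $\Delta$ parallel to $w$ has squared norm $m^2/\|w\|^2\le Lm$. The orthogonal component is bounded by (5) with $\nu=\lambda$. Adding the two bounds, we get

$$\|\Delta\|^2\le\frac{1+\sigma^2+2\sigma\sqrt{1-\sigma^2}}{\sigma^2}\,Lm\le\Big(\frac{1+\sigma}\sigma\Big)^2Lm=\Big(\frac{2\lambda-2}{\lambda-2}\Big)^2Lm.$$

For $\lambda\le3.15$ the first term in the definition of $\beta$ is the larger one. It remains to exclude the case $\lambda>3.15$, $\rho<(\lambda-3)/(\lambda-1)$.

Let $B(p,p')=f(p')-f(p)-\langle\nabla f(p),p'-p\rangle$. We use the identity behind the usual proof of Theorem A (cf. [11, Lemma 3.4]):

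$$m-2\langle\Delta,d\rangle=B(x,y-d)+B(y,x+d)-B(x,x+d)-B(y,y-d).\tag{11}$$

For $p\in\{x,y\}$ and $\|p'-p\|\le\|w\|$ we have

$$-\tfrac12L\delta^2\le B(p,p')\le\tfrac12L\|p'-p\|^2 .\tag{12}$$

Indeed, for a unit vector $u$ let $\varphi(s)=\langle\nabla f(p+su)-\nabla f(p),u\rangle$. Then $\varphi(s)\le Ls$, and $\varphi(s)\ge0$ for $s\ge\delta$. For $s<\delta$, condition (2) gives $\varphi(s)\ge\varphi(\delta)-L(\delta-s)\ge-L(\delta-s)$. Integration gives (12).

Let $e=\Delta/\|\Delta\|$ and $d=\langle w,e\rangle e$. Then $\langle\Delta,d\rangle=m$ and $L\|d\|^2=\rho m$. From (11) and (12) we get $m\le L(\delta^2+\|d\|^2)$, and so

$$\|d\|^2\le\frac\rho{1-\rho}\,\delta^2<\frac{\lambda-3}2\,\delta^2 .$$

For this $e$ we have $\nu^2=\lambda^2-\|d\|^2/\delta^2$, whence $0\le2\lambda(\lambda-\nu)<\lambda-3$. It follows that $\nu-3>\frac56(\lambda-3)>0.1$, and that

$$\lambda<\nu+\frac{\nu-3}{2\lambda-1}\le\nu+\frac{\nu-3}{2\nu-3}=:\lambda^*.$$

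Now (6) gives

$$\rho\ge\frac{(\nu-1)(\nu-3)}{\nu(\nu-2)}=\frac{\lambda^*-3}{\lambda^*-1}>\frac{\lambda-3}{\lambda-1},$$

a contradiction.

Finally, let $x,y$ be $R$-admissible. We subdivide the segment, as in [5] and [11], into $n$ equal parts whose length lies in $[R,2R]$. By convexity of $C$, the case already proved applies to each part. If $\Delta_i$ and $m_i$ refer to the $i$-th part, then

$$Lm=nL\sum m_i\ge\beta(R/\delta)\,n\sum\|\Delta_i\|^2\ge\beta(R/\delta)\|\Delta\|^2 .\qquad∎$$

**THEOREM 2.** *Let (2) and (3) hold with $\mu>0$ and $\delta>0$. Let $R>2\delta$ and $\beta=\beta(R/\delta)$. Then*

$$\Big(0,\frac{2\beta}L\Big)\subseteq K_R(f),$$

*and (4) holds for all $R$-admissible pairs with*

$$q=\max\{1-t\mu,\ tL/\beta-1\}.\tag{13}$$

*In particular, $t\in K_R(f)$ whenever*

$$0<t<\frac2L,\qquad R>\delta+\frac{4\delta}{2-tL}.\tag{14}$$

*Proof.* Apply Theorem 1 to $f-\frac\mu2\|\cdot\|^2$, with $L-\mu$ in place of $L$. With $\kappa=(L-\mu)/(2\beta)$, inequality (10) takes the form

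$$\|\Delta-(\mu+\kappa)w\|\le\kappa\|w\|,$$

where $\Delta$ refers to $f$. Therefore

$$\frac{\|w-t\Delta\|}{\|w\|}\le|1-t\mu-t\kappa|+t\kappa=\max\{1-t\mu,\ t(\mu+2\kappa)-1\}.$$

Since $\mu+2\kappa\le L/\beta$, we obtain (13). For $\lambda=R/\delta$, condition (14) gives $tL/2<(\lambda-3)/(\lambda-1)\le\beta$. ∎

**NOTE.** Theorem 2 contains Theorem B. A strongly convex function satisfies (3) with one $\mu\in(0,L_0)$ and every $\delta>0$. Given $t<2/L_0$, fix $\lambda$ with $\beta(\lambda)>tL_0/2$. Any two distinct interior points of $C$ are $\lambda\delta$-admissible for small $\delta$, and the number (13) does not depend on $\delta$. By continuity, (4) holds on all of $C$. Conversely, (4) on $C$ implies $tL_0\le1+q<2$.

If $R$ is allowed to depend on $f$, the set of steps can be found exactly by the usual argument. For $C=H$ put

$$L_\infty=\limsup_{\|x-y\|\to\infty}\frac{\|\nabla f(x)-\nabla f(y)\|}{\|x-y\|}\le L_0 .$$

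**THEOREM 3.** *If $C=H$ and (1) and (3) hold with $\mu>0$, then*

$$\bigcup_{R\ge0}K_R(f)=\Big(0,\frac2{L_\infty}\Big).$$

*Proof.* If $t\in K_R(f)$, then $tL_\infty\le1+q<2$. Conversely, let $L_\infty<\ell<2/t$. Integrating along segments, we find a constant $b$ such that $-b\le B(p,p')\le\frac\ell2\|p'-p\|^2+b$ for all $p,p'$. Then (11) with $d=\Delta/\ell$ gives $\|\Delta\|^2\le\ell(m+4b)$. For $\|w\|\ge\delta$ it follows that

$$\|w-t\Delta\|^2\le\big(1-t\mu(2-t\ell)\big)\|w\|^2+4t^2\ell b .$$

So $t\in K_R(f)$ for large $R$. ∎

The next construction shows how little room is left in Theorems 1 and 2.

**EXAMPLE.** Let $C=H$, $\dim H\ge2$ and $\gamma>0$. Suppose that either

- $l\ge2$ and $\omega=2$, or
- $2<l<3$ and $\omega=l/(l-1)$.

In both cases $l\omega\ge4$. We construct $f$ satisfying (1) and (3) with $L=\delta=1+\gamma$ and $\mu=0$, and a pair $x,y$ with

$$\|w\|\ge l,\qquad\Delta\ne0,\qquad0\le m\le\Big(1-\frac4{l\omega}\Big)\|\Delta\|^2.\tag{15}$$

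Put $Z=\{0,l\}\cup[1,l-1]$. We choose four functions of a real variable, the first three with compact support.

- $\theta$ is smooth and equals $-1$ near $0$, $1$ near $l$, and $0$ near $[1,l-1]$.
- $\chi$ is smooth, $\chi(z)=z$ near $0$, $|\chi|\le1$ and $|\chi'|\le1$.
- $v$ is Lipschitz and $v(l)=-v(0)=\omega/2$. On $[1,l-1]$ it equals $0$ in the first case and $\frac12\big(\frac1s-\frac1{l-s}\big)$ in the second.
- $u(s)=\max\{s-1,-2|s|\}$ for $s\le1$, $u=0$ on $[1,l-1]$, and $u(l-s)=-u(s)$.

On the half-plane $\Pi=\{(s,s')\mid s'\ge s+1\}$ consider

$$U=u(s')-u(s),\qquad V=v(s')-v(s)-\frac{(|\theta(s)|+|\theta(s')|)^2}{s'-s},\qquad W=2|\theta'(s)|+2|\theta'(s')| .$$

On $\Pi$ we have $u(s')\ge\min\{s'-1,0\}\ge\min\{s,0\}$. Hence $U>0$ if $s<1$, $s\ne0$, and $U\ge1$ if $s\le-1$. By symmetry, $U>0$ if $s'>l-1$, $s'\ne l$, and $U\ge1$ if $s'\ge l+1$. The remaining points of $\Pi$ form the set $Z_0=\Pi\cap(Z\times Z)$, on which $U=0$.

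Thus $U$ is nonnegative, vanishes exactly on $Z_0$, and is at least $1$ outside a bounded set. It is continuous and piecewise affine with finitely many pieces. So it dominates a positive multiple of $\min\{1,\operatorname{dist}(\cdot,Z_0)\}$.

On $Z_0$ we have $W=0$ and $V\ge0$. To check the latter, let $s\in[1,l-1]$. In the first case $V(0,s)=1-1/s\ge0$, and in the second

$$V(0,s)=\frac12\Big(\omega-\frac1s-\frac1{l-s}\Big)\ge0.$$

The points $(s,l)$ are symmetric to these, and $V(0,l)=\omega-4/l\ge0$. Both coordinates lie in $[1,l-1]$ only if $l\ge3$, and then $V=0$.

Since $V$ and $W$ are bounded and Lipschitz on $\Pi$, there is $A>0$ with $W\le AU$ and $V\ge-AU$ on $\Pi$.

Let $e_1,e_2$ be orthonormal. For $p\in H$ write $s=\langle p,e_1\rangle$ and $z=\langle p,e_2\rangle$. For $0<\varepsilon\le1$ define

$$f(p)=\tfrac12\big(\|p\|^2-s^2\big)+2\varepsilon\,\theta(s)\chi(z)+\int_0^s\big(2\varepsilon Au+\varepsilon^2v\big).$$

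Its gradient differs from the orthogonal projection onto $e_1^\perp$ by a map with Lipschitz constant $O(\varepsilon)$. So (1) holds with $L=1+\gamma$ for small $\varepsilon$.

Put $M=\langle\nabla f(p')-\nabla f(p),p'-p\rangle$. If $s'-s\ge1$, completing the square in $z'-z$ gives

$$M\ge\varepsilon(s'-s)(2AU-W+\varepsilon V)\ge0 .$$

If $|s'-s|<1$ and $\|p'-p\|\ge1+\gamma$, then for small $\varepsilon$

$$M\ge\big(1-(1+\gamma)^{-2}-O(\varepsilon)\big)\|p'-p\|^2\ge0.$$

This proves (3).

Finally take $x=0$ and $y=le_1+\varepsilon(l\omega/2-4)e_2$. For small $\varepsilon$,

$$\Delta=\varepsilon^2\omega\,e_1+\frac{\varepsilon l\omega}2\,e_2,\qquad m=\Big(\frac{\varepsilon l\omega}2\Big)^2\Big(1-\frac4{l\omega}\Big),$$

and (15) follows.

Define

$$\bar\beta(\lambda)=\begin{cases}0,&\lambda\le2,\\(1-2/\lambda)^2,&2<\lambda<3,\\1-2/\lambda,&\lambda\ge3.\end{cases}$$

**THEOREM 4.** *Let $C=H$, $\dim H\ge2$, let $L,\delta,R>0$ and put $\lambda=R/\delta$.*

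*(a) If $t>2\bar\beta(\lambda)/L$, there is a function satisfying (1) and (3), with some $\mu>0$, for which $t\notin K_R(f)$. This applies in particular if $0<t<2/L$ and $R<4\delta/(2-tL)$.*

*(b) If $R<2\delta$, there is $c$, depending only on $\lambda$, with the following property. For every $\mu\in(0,L)$ some function satisfying (1) and (3) has $K_R(f)\subseteq(0,c\mu/L^2)$.*

*Proof.* Divide the function of the Example by $1+\gamma$, and apply the dilation $f\mapsto a^2f(\cdot/a)$ with $a=\delta/(1+\gamma)$. The resulting function $f_0$ has a $1$-Lipschitz gradient and satisfies (3) with $\mu=0$ and the given $\delta$. It has a pair with

$$\|w\|\ge\frac{l\delta}{1+\gamma},\qquad \Delta_0\ne0,\qquad 0\le m_0\le(1+\gamma)\Big(1-\frac4{l\omega}\Big)\|\Delta_0\|^2 .$$

The function $f=(L-\mu)f_0+\frac\mu2\|\cdot\|^2$ satisfies (1) and (3). If $\|w\|\ge R$ and $t\in K_R(f)$, then $\|w-t\Delta\|<\|w\|$, that is,

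$$t<\frac{2(L-\mu)m_0+2\mu\|w\|^2}{\|(L-\mu)\Delta_0+\mu w\|^2}.\tag{16}$$

For (a) take $l=(1+\gamma)\max\{\lambda,2\}$ with $\gamma$ small. Use the second case of the Example if $2<\lambda<3$, and the first case otherwise. As $\mu\to0$, the right side of (16) tends to $2m_0/(L\|\Delta_0\|^2)$. This is less than the given $t$ for small $\gamma$, because $(1+\gamma)(1-4/(l\omega))\to\bar\beta(\lambda)$. For the last assertion of (a), note that $R<4\delta/(2-tL)$ means $1-2/\lambda<tL/2$.

For (b) take $l=\omega=2$ and $1+\gamma=2/\lambda$. Then $m_0=0$, and $\eta=\|\Delta_0\|/\|w\|>0$ depends only on $\lambda$. The right side of (16) equals

$$\frac{2\mu}{(L-\mu)^2\eta^2+\mu^2}\le2(1+\eta^{-2})\frac\mu{L^2}.\qquad∎$$

**NOTE.** For $\dim H\ge2$ the best constant in Theorems 1 and 2 therefore lies between $\beta$ and $\bar\beta$. We have not found its exact value for fixed $\lambda>2$. The two bounds agree asymptotically at both ends: $\beta/\bar\beta\to1$ as $\lambda\to2_+$, and $(1-\beta)/(1-\bar\beta)\to1$ as $\lambda\to\infty$. The bound on $R$ in (14) exceeds the optimal one by at most $\delta$.

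## 3. Method of contractible mappings with noise

For $\delta>0$ the operator $T=I-t\nabla f$ may have several fixed points. Banach's principle applies again after Gaussian noise is added. Let $C=H=\mathbb R^N$ and consider the Langevin iteration

$$X_{n+1}=X_n-t\nabla f(X_n)+\sqrt{2t}\,\xi_n,\tag{17}$$

where the $\xi_n$ are standard Gaussian vectors, independent of each other and of $X_0$. Denote by $\Phi$ the standard normal distribution function, by $W_1$ the Kantorovich distance, and put $\mathrm{TV}(\pi,\pi')=\sup_E|\pi(E)-\pi'(E)|$.

**THEOREM 5.** *Let (1) and (3) hold on $\mathbb R^N$ with $\mu>0$ and $\delta>0$. Let $t,R$ satisfy (14), let $q$ be given by (13), and put*

$$\alpha=2\Phi\big(-3R/\sqrt{8t}\big),\qquad a=6R/\alpha.$$

*Then one step of (17) is a contraction, with factor $1-(1-q)\alpha/7$, on the probability measures with finite first moment, in the metric $W_1+a\,\mathrm{TV}$. For every such initial law, the law of $X_n$ converges geometrically to the unique invariant law in this class.*

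*Proof.* We use a cost function and a coupling of the kind employed by Eberle and Majka [7]. Put $\varrho(x,y)=\|x-y\|+a$ for $x\ne y$, and $\varrho(x,x)=0$. A coupling optimal for $W_1$ can be chosen to leave the common mass of the two measures fixed. Hence the complete metric $W_1+a\,\mathrm{TV}$ is the minimum of $\mathbb E\varrho$ over all couplings. It is thus enough to couple the successors $X,Y$ of two points $x\neq y$. Let $r=\|x-y\|$.

If $r\ge R$, use the same noise for both points. By Theorem 2,

$$\mathbb E\varrho(X,Y)\le qr+a\le\Big(1-\frac{(1-q)\alpha}7\Big)(r+a),$$

since $r/(r+a)\ge\alpha/(\alpha+6)\ge\alpha/7$.

If $r<R$, then $\|Tx-Ty\|\le(1+tL)r\le3R$. The two Gaussian laws therefore have common mass at least $\alpha$. Leave this mass fixed, and reflect the rest in the hyperplane that bisects $[Tx,Ty]$ orthogonally. Then $X-Y$ is a nonnegative multiple of $Tx-Ty$, so $\mathbb E\|X-Y\|=\|Tx-Ty\|$. Consequently

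$$\mathbb E\varrho(X,Y)\le3R+(1-\alpha)a=(1-\alpha/2)a,$$

which is smaller than the required bound. ∎

For instance, take $t=1/L$ and $R=7\delta$. Then $\beta=2/3$ and $q\le1-\mu/(2L)$. The fact factor in Theorem 5 is at most $1-c\mu/L$, where $c>0$ depends only on $L\delta^2$.

The contraction estimates of [4], [7] and [9] also cover drifts that are not gradients, but under (1) and (3) they require steps of order at most $\mu/L^2$. With such steps the factor is no better than $1-O(\mu^2/L^2)$, even for $f=\frac\mu2\|\cdot\|^2$. For gradients, Theorem 5 allows the whole range $0<t<2/L$ obtained in [8] for strongly convex functions. When $L\delta^2$ is bounded, it reduces the number of steps needed to halve the distance to the invariant law of (17) from order $(L/\mu)^2$ to order $L/\mu$. That invariant law depends on $t$, and we make no claim about its distance from the law with density proportional to $e^{-f}$.
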